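\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\epsmis}{\varepsilon_{\mathrm{mis}}}
\newcommand{\epstol}{\varepsilon_{\mathrm{tol}}}
\newcommand{\epsrnd}{\varepsilon_{\mathrm{rnd}}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{A Short Regret Proof for Misspecified Linear\\ Markov Decision Processes}
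\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{vial2022} proved that their algorithm \texttt{Sup-LSVI-UCB} adapts to an unknown level of misspecification in linear Markov decision processes, using bounded memory and bounded time per episode. We give a short, self-contained proof of their theorem, for the same algorithm with the same parameters. It rests on two observations. First, the errors of phased elimination do not accumulate: if a best action is ever discarded, then all surviving actions are already nearly optimal. This removes the induction over phases. Second, the algorithm's rounding confines the regression error to a finite set of vectors, so a scalar Hoeffding bound replaces self-normalized concentration. The proof also saves a logarithmic factor in the misspecification term.
\end{abstract}

\section{Introduction}

Linear models let a reinforcement learning agent share information among many states, but they are seldom exact. The misspecified linear Markov decision process (MLMDP) of \cite{jin2020} accounts for this by allowing rewards and transitions to deviate by $\epsmis$ from linear functions of $d$ known features. For $K$ episodes of length $H$, the main theorem of \cite{vial2022} shows that one algorithm, \texttt{Sup-LSVI-UCB}, has three properties:
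\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=0pt,label=(P\arabic*)]
\item \label{itRegret} {\bf Regret:} For a tolerance $\epstol$ chosen by the user, the long-run regret per episode is at most $\sqrt{d}H^2\max\{\epsmis,\epstol\}$, up to constants and logarithms that do not involve $K$.
\item {\bf Complexity:} Memory and time per episode do not grow beyond a limit independent of $K$.
\item {\bf Adaptivity:} The algorithm never uses the value of $\epsmis$.
\end{enumerate}
Their proof passes through nineteen auxiliary statements and imports the self-normalized martingale inequality of \cite{abbasi2011}. We prove the whole theorem in about three pages. Besides linear algebra and the Bellman equations, we use only Hoeffding's lemma and Ville's inequality for nonnegative supermartingales.

\begin{table}[t]
\centering
\caption{Two analyses of \texttt{Sup-LSVI-UCB}. Here $L$ is the number of phases.} \label{tabSummary}
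\smallskip
\small
\begin{tabular}{lll}
\hline
{\bf Step} & {\bf \cite{vial2022}} & {\bf This paper} \\
\hline
Elimination & induction over phases, with a loss in each & one comparison in one phase \\
Regression noise & self-normalized vector inequality & scalar Hoeffding bound \\
Dataset size & potential lemma, then bootstrapping & one determinant comparison \\
Sum of widths & two separate estimates & one geometric series \\
\hline
Resulting $\epsmis$ term & $\sqrt{dL^3}\,H^2K\epsmis$ & $\sqrt{dL}\,H^2K\epsmis$ \\
\hline
\end{tabular}
\end{table}

{\bf Contributions:} Table \ref{tabSummary} compares the two proofs. The main changes are these.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item {\bf No induction over phases:} We show that elimination pays for misspecification once, however many phases there are (Lemma \ref{lemPolicy}). This shortens the proof and improves the bound (Corollary \ref{corSharp}).
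\item {\bf No vector concentration:} We analyze the rounded weights directly, as a least-squares fit over a finite class (Lemmas \ref{lemConc} and \ref{lemEst}). One scalar inequality then controls both the regression noise and the transition noise.
\item {\bf One error scale:} A single number $\rho$, used only in the analysis, absorbs the misspecification, the tolerance and the dependence on $K$. Every regime of the theorem follows from one two-term bound (Theorem \ref{thmScale}).
\end{itemize}
As a by-product, Section \ref{secOther} shows that the same guarantees can be had without eliminating actions.

\subsection{Related work}

{\bf MLMDPs:} The algorithm and Theorem \ref{thmMain} are due to \cite{vial2022}. From their analysis we keep the use of rounding to make the class of value functions finite, and the use of small datasets to limit the bias, which they adapt from \cite{takemura2021}. The passage from one-step errors to regret is the usual optimism argument, as in \cite{jin2020}. \cite{zhang2024} add a certification step to \texttt{Sup-LSVI-UCB} and refine its concentration analysis to obtain constant regret under a gap assumption. We know of no earlier simplification of the proof of Theorem \ref{thmMain}.

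{\bf Elimination under misspecification:} The phase structure comes from \cite{auer2002} and \cite{chu2011}. Its analyses under misspecification follow the best surviving action and let its value drop in every phase; see Lemma 4 of \cite{takemura2021}, Claim 6 of \cite{vial2022}, and \cite{zhang2023}. The view that elimination works normally until it reaches a floor set by the misspecification appears for fixed action sets in \cite{camilleri2021} and \cite{zhu2021}, and \cite{zhang2024} use a related critical phase. Our $\rho$ is such a floor. Lemma \ref{lemPolicy} controls both the action and the value estimate, above and below it.

{\bf Least squares:} Bounding a least-squares error by an exponential supermartingale and a union bound over a finite class is standard; see \cite{russo2013}. Our observation is that it applies to \texttt{Sup-LSVI-UCB} as it stands, within the confidence width the algorithm already uses. Counting uncertain samples through a determinant is also standard \citep{abbasi2011}.

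\section{Preliminaries}

{\bf Finite-horizon MDP:} Let $\S$ be a state space, $\A$ a finite action set, and $[n]=\{1,\ldots,n\}$. Step $h\in[H]$ has mean reward $r_h(s,a)\in[0,1]$ and transition kernel $P_h$. Write
\[
P_hV(s,a)=\int V(s')\,P_h(ds'|s,a),\qquad T_hV=r_h+P_hV .
\]
The value functions of a policy $\pi=(\pi_h)_{h\in[H]}$ and of an optimal policy satisfy $V_h^\pi(s)=T_hV_{h+1}^\pi(s,\pi_h(s))$ and $V_h^\star(s)=\max_aT_hV_{h+1}^\star(s,a)$, with $V_{H+1}^\pi=V_{H+1}^\star=0$. They take values in $[0,H]$. For positive definite $\Lambda$, let $\|x\|_\Lambda=\sqrt{x^\trans\Lambda x}$.

{\bf MLMDP:} We work under the assumption of \cite{vial2022}.
\begin{ass}[MLMDP] \label{assLin}
The learner knows a map $\phi:\S\times\A\to\R^d$ with $\|\phi(s,a)\|_2\le1$. For each $h$ there are a vector $\theta_h$ and an $\R^d$-valued measure $\mu_h$, both unknown, with $\|\theta_h\|_2\le\sqrt d$ and $\int\|\mu_h(ds')\|_2\le\sqrt d$, such that for all $(s,a)$,
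\[
|r_h(s,a)-\phi(s,a)^\trans\theta_h|\le\epsmis,\qquad \|P_h(\cdot|s,a)-\phi(s,a)^\trans\mu_h\|_1\le\epsmis .
\]
\end{ass}
For $V:\S\to[0,H]$, put $\bar w_h(V)=\theta_h+\int V\,d\mu_h$. Since $1+H\le2H$, the assumption gives
\begin{equation} \label{eqLinear}
\|\bar w_h(V)\|_2\le2H\sqrt d,\qquad |T_hV(s,a)-\phi(s,a)^\trans\bar w_h(V)|\le2H\epsmis .
\end{equation}

{\bf Regret:} In episode $k$ the learner fixes a policy $\pi^k$ and is given an arbitrary state $s_1^k$. At step $h$ it plays $a_h^k=\pi_h^k(s_h^k)$ and sees a reward $r_h^k\in[0,1]$ and a state $s_{h+1}^k$. Given the history up to and including $a_h^k$, the reward has mean $r_h(s_h^k,a_h^k)$ and the state has law $P_h(\cdot|s_h^k,a_h^k)$. (The state $s_{H+1}^k$ plays no role.) We write $\phi_h^k=\phi(s_h^k,a_h^k)$. The regret is
\[
R(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

\section{MLMDP algorithm} \label{secAlg}

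We restate \texttt{Sup-LSVI-UCB} \citep[Algorithms 3 and 4]{vial2022}, changing only the notation. Given $\epstol,\delta\in(0,1)$, set
\[
L=\lceil\log_2(\sqrt d/\epstol)\rceil,\quad \kappa=\log\frac{3dHL}{\delta},\quad \alpha=42dHL\sqrt\kappa,\quad \alpha_l=2^{-l}\alpha,\quad \epsrnd=\frac{2^{-4L}}{d}.
\]
Note that $L\ge1$ and $\kappa\ge1$. For each step $h\in[H]$ and phase $l\in[L]$, the algorithm keeps an initially empty set of episodes. We denote this set after episode $k$ by $\Psi_{h,l}^k$.

{\bf Policy update:} Episode $k$ starts from $V_{H+1}^k=0$. For $h=H,\ldots,1$, compute for each $l\in[L]$
\[
\Lambda_{h,l}^k=16I+\sum_{\tau\in\Psi_{h,l}^{k-1}}\phi_h^\tau(\phi_h^\tau)^\trans,\qquad
w_{h,l}^k=(\Lambda_{h,l}^k)^{-1}\sum_{\tau\in\Psi_{h,l}^{k-1}}\phi_h^\tau\big(r_h^\tau+V_{h+1}^k(s_{h+1}^\tau)\big).
\]
Round each entry of $w_{h,l}^k$ and of $(\Lambda_{h,l}^k)^{-1}$ up to a multiple of $\epsrnd$, and call the results $\tilde w_{h,l}^k$ and $M_{h,l}^k$. These define $\pi_h^k$ and $V_h^k$ through the following subroutine, which is evaluated only at the states where it is needed.

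{\bf Subroutine:} Fix $k$, $h$ and a state $s$. Let $q_l(a)=\phi(s,a)^\trans\tilde w_{h,l}^k$, and say that $(s,a)$ \emph{passes test $l$} if
\[
|\phi(s,a)^\trans M_{h,l}^k\phi(s,a)|\le4^{-l}.
\]
The subroutine returns an action $\pi_h^k(s)$, a value $V_h^k(s)$ and a \emph{depth} $m$, the number of phases completed.\footnote{The index $l_h^k(s)$ of \cite{vial2022} equals $m+1$.} Ties are broken by a fixed rule, and $\clip$ denotes projection onto $[0,H]$. Start with $\A_1=\A$ and $v_0=H$. For $l=1,\ldots,L$:
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item If some action in $\A_l$ fails test $l$, stop. Return the action in $\A_l$ with the largest test statistic, the value $\clip(v_{l-1}+\alpha_{l-1})$, and the depth $l-1$.
\item Otherwise, set $v_l=\max_{a\in\A_l}q_l(a)$ and $\A_{l+1}=\{a\in\A_l:q_l(a)\ge v_l-2\alpha_l\}$.
\end{enumerate}
If all $L$ phases are completed, return a maximizer of $q_L$ on $\A_L$, the value $\clip(v_L)$, and the depth $L$.

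{\bf Policy execution:} At step $h$, call the subroutine at $s_h^k$ and play the returned action. Let $m_h^k$ be the returned depth. If $m_h^k<L$, add $k$ to the set for step $h$ and phase $m_h^k+1$. All other sets for step $h$ stay the same.

\section{Main results}

The theorem to be proved is the following. Let $\iota=\log(3dH/\delta)$ and $\ell=\max\{1,\log(d/\epstol)\}$.\footnote{The original statement writes $\log(d/\epstol)$ for $\ell$, as an upper bound on the order of $L\ge1$. The two differ by more than a constant factor only when $d=1$ and $\epstol\to1$.}

\begin{thm}[\citealp{vial2022}, Theorem 1] \label{thmMain}
Let Assumption \ref{assLin} hold, and let $\epstol,\delta\in(0,1)$ and $K\ge1$. With probability at least $1-\delta$, \texttt{Sup-LSVI-UCB} satisfies
\[
R(K)=O\Big(\sqrt{d^3H^4\min\{(d/\epstol)^2,K\}\,\ell^5\iota}+\sqrt{H^3K\iota}+\sqrt dH^2K\max\{\epsmis,\epstol\}\sqrt{\ell^3\iota}\Big).
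\]
With $N=\min\{d^2\ell/\epstol^2,K\}$, it uses $O(d^2H\ell+dH|\A|N)$ space and $O(d^2H|\A|N\ell)$ time per episode.
\end{thm}

We derive the regret bound from a statement that is stronger and easier to prove. Define
\[
\rho_0=\max\{\alpha_L,\;33H\sqrt{dL}\,\epsmis\}.
\]

\begin{thm}[Single-scale bound] \label{thmScale}
Let Assumption \ref{assLin} hold and fix $\rho\ge\rho_0$. With probability at least $1-\delta$, \texttt{Sup-LSVI-UCB} satisfies, for all $K\ge1$,
\[
R(K)\le8HK\rho+\frac{129\,dHL\alpha^2}{\rho}.
\]
\end{thm}

Balancing the two terms gives the next bound, which implies the one in Theorem \ref{thmMain} because $\ell,\iota\ge1$.

\begin{cor}[Sharper misspecification term] \label{corSharp}
In the setting of Theorem \ref{thmMain}, with probability at least $1-\delta$,
\[
R(K)=O\Big(\sqrt{d^3H^4\min\{(d/\epstol)^2,K\}\,\ell^5\iota}+\sqrt dH^2K\big(\epstol\sqrt{\ell^3\iota}+\epsmis\sqrt\ell\big)\Big).
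\]
\end{cor}

\begin{rem}[Comparison to prior work]
For $K>d^2$ and $\epstol=d/\sqrt K$, the misspecification term is $O(\sqrt dH^2K\epsmis\sqrt{\log K})$. Corollary 1 of \cite{vial2022} has $\sqrt{\log^3(K)\iota}$ in place of $\sqrt{\log K}$. Also, Theorem \ref{thmScale} holds for all $K$ on one event, so it gives \ref{itRegret} directly, in the form $\limsup_KR(K)/K\le8H\rho_0$.
\end{rem}

All three results are proved in Appendix \ref{appMain}. The argument has three steps.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item An action that passes test $l$ is estimated to within $\max\{\alpha_l,\rho\}$ (Lemma \ref{lemEst}). To show this, we need to control the noise only in the direction of the error of the rounded weights. That error vector ranges over a finite set.
\item It matters that this bound is a maximum and not a sum. A phase with $\alpha_l\ge\rho$ has valid confidence widths, so it cannot discard a best action. Any other phase is $\rho$-accurate, so whatever it prefers to a best action is $2\rho$-optimal. Later phases only choose among those survivors (Lemma \ref{lemPolicy}).
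\item A step of depth $m$ therefore costs $O(\max\{\alpha_m,\rho\})$. For each $h$, depth $m<L$ occurs $O(4^mdL)$ times, and a geometric series finishes the proof.
\end{itemize}

\section{Other results} \label{secOther}

The same argument covers a subroutine with no elimination. This is not needed for Theorem \ref{thmMain}. For each action $a$, let $m(a)$ be the largest $m\in\{0,\ldots,L\}$ such that $(s,a)$ passes tests $1,\ldots,m$. Set $U(a)=q_{m(a)}(a)+\alpha_{m(a)}$, with $q_0=H$. Return a maximizer $\pi$ of $U$ on $\A$, the value $\clip(U(\pi))$, and the depth $m(\pi)$.

\begin{prop}[No elimination] \label{propIndex}
Theorems \ref{thmMain} and \ref{thmScale} and Corollary \ref{corSharp} remain true with this subroutine.
\end{prop}

The proof is in Appendix \ref{appIndex}. Storing a sample at the first test it fails is the rule that \cite{he2021} use for well-specified models. Their index is a minimum of upper confidence bounds over all levels, whereas $U(a)$ uses only a level whose test $a$ passes.

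\section{Conclusion}

The guarantees of \texttt{Sup-LSVI-UCB} follow from a determinant count, a scalar martingale bound, and one comparison at the phase where a best action is lost. The factor $\sqrt L$ that still multiplies $\epsmis$ comes only from the size of the datasets. We do not know whether it can be removed for this algorithm.

\appendix

\section{Theorem \ref{thmMain} proof} \label{appMain}

Throughout, fix $\rho\ge\rho_0$ and write $e_l=\max\{\alpha_l,\rho\}$. We drop indices that are held fixed.

\subsection{Simple results}

We begin with three facts that hold on every run of the algorithm.

\begin{clm}[Tests, datasets, grid] \label{clmSimple}
For all $k$, $h$ and $l$:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item If $(s,a)$ passes test $l$, then $\|\phi(s,a)\|_{(\Lambda_{h,l}^k)^{-1}}\le\frac98 2^{-l}$. Every pair passes test $1$.
\item $|\Psi_{h,l}^k|\le4^{l+1}dl$.
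\item All entries of $\tilde w_{h,l}^k$ and $M_{h,l}^k$ lie in one deterministic set $\Gamma$ with $|\Gamma|\le e^{5L\kappa}$.
\end{enumerate}
\end{clm}
\begin{proof}
(a) We have $|\phi^\trans(M-\Lambda^{-1})\phi|\le\epsrnd\|\phi\|_1^2\le16^{-L}\le\frac14 4^{-l}$. So passing test $l$ implies $\|\phi\|_{\Lambda^{-1}}^2\le\frac54 4^{-l}\le(\frac98 2^{-l})^2$, and failing it implies $\|\phi\|_{\Lambda^{-1}}^2>\frac34 4^{-l}$. Failure is impossible for $l=1$, because $\Lambda\succeq16I$.

(b) The set grows one element at a time, so it suffices to rule out the size $n=4^{l+1}dl$. Each added sample failed test $l$, so it multiplied $\det\Lambda$ by $1+\|\phi\|_{\Lambda^{-1}}^2\ge1+\frac34 4^{-l}\ge\exp(4^{-l}/2)$. At size $n$, the AM--GM inequality for the eigenvalues would give
\[
e^{2dl}\le\det(\Lambda/16)\le\Big(1+\frac{n}{16d}\Big)^d=(1+4^{l-1}l)^d\le5^{dl},
\]
which is false.

(c) The vector $w$ minimizes $16\|w\|_2^2+\sum_\tau(y_\tau-w^\trans\phi_h^\tau)^2$ for targets $y_\tau\in[0,2H]$. Comparing with the zero vector and using (b) gives $16\|w\|_2^2\le4H^2\cdot4^{L+1}dL$, so $\|w\|_2\le4^LdH$. The entries of $\Lambda^{-1}$ are at most $1/16$ in absolute value. Since $4^LdH$ is a multiple of $\epsrnd$, we can take $\Gamma=\epsrnd\mathbb Z\cap[-4^LdH,4^LdH]$. Its size is $2\cdot64^Ld^2H+1\le(3dH)^{5L}\le e^{5L\kappa}$.
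\end{proof}

\subsection{Concentration}

Our only probabilistic tool is a standard form of Hoeffding's inequality.

\begin{clm}[Scalar bound] \label{clmScalar}
Let $(Y_t)$ be adapted to a filtration $(\F_t)$ and take values in a fixed interval of length $2H$. Let $\xi_t=Y_t-\E[Y_t|\F_{t-1}]$, and let $c_t$ be bounded and $\F_{t-1}$-measurable. For $x>0$, with probability at least $1-e^{-x}$,
\[
\sum_{t\le n}c_t\xi_t\le\frac12\sum_{t\le n}c_t^2+H^2x\qquad\text{for all }n .
\]
\end{clm}
\begin{proof}
Hoeffding's lemma gives $\E[e^{\lambda\xi_t}|\F_{t-1}]\le e^{\lambda^2H^2/2}$. Taking $\lambda=c_t/H^2$ shows that $\exp\big(H^{-2}\sum_{t\le n}(c_t\xi_t-c_t^2/2)\big)$ is a nonnegative supermartingale started at $1$. By Ville's inequality, the probability that it ever exceeds $e^x$ is at most $e^{-x}$.
\end{proof}

For $V:\S\to[0,H]$, let $\xi_h^\tau(V)=r_h^\tau+V(s_{h+1}^\tau)-T_hV(s_h^\tau,a_h^\tau)$ be the noise in a regression target. Let $\G$ be the event that, for all $k$, $h$ and $l$, the pair $(V,z)=(V_{h+1}^k,\tilde w_{h,l}^k)$ satisfies
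\begin{equation} \label{eqGood}
\sum_{\tau\in\Psi_{h,l}^{k-1}}c_\tau\,\xi_h^\tau(V)\le\frac12\sum_{\tau\in\Psi_{h,l}^{k-1}}c_\tau^2+16(dHL)^2\kappa,
\qquad\text{where } c_\tau=(z-\bar w_h(V))^\trans\phi_h^\tau .
\end{equation}

\begin{lem}[Concentration] \label{lemConc}
The event $\G$ has probability at least $1-\delta/2$.
\end{lem}
\begin{proof}
Fix $h$, $l$ and a deterministic pair $(V,z)$. Let $\F_{\tau-1}$ be the history up to and including $a_h^\tau$. It determines $c_\tau$, and also whether episode $\tau$ is stored for step $h$ and phase $l$. Apply Claim \ref{clmScalar} to $Y_\tau=r_h^\tau+V(s_{h+1}^\tau)\in[0,2H]$, with coefficient $c_\tau$ if $\tau$ is stored and $0$ otherwise. It shows that \eqref{eqGood} holds for all $k$, except with probability $e^{-16d^2L^2\kappa}$.

The subroutine builds the function $V_{h+1}^k$ from $L(d^2+d)$ elements of $\Gamma$ (for $h=H$ the function is $0$), and $\tilde w_{h,l}^k$ consists of $d$ more. So $(V_{h+1}^k,\tilde w_{h,l}^k)$ always belongs to a deterministic list of at most $|\Gamma|^{3Ld^2}\le e^{15d^2L^2\kappa}$ pairs. A union bound over this list and over $(h,l)$ bounds the failure probability by $HLe^{-\kappa}\le\delta/2$.
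\end{proof}

\subsection{Estimation error}

Noise, misspecification, regularization and rounding can now be handled in one identity.

\begin{lem}[Estimation error] \label{lemEst}
On $\G$, if $(s,a)$ passes test $l$ at episode $k$ and step $h$, then
\[
|\phi(s,a)^\trans\tilde w_{h,l}^k-T_hV_{h+1}^k(s,a)|\le e_l .
\]
\end{lem}
\begin{proof}
Let $V=V_{h+1}^k$, $\bar w=\bar w_h(V)$, $u=\tilde w-\bar w$ and $c_\tau=u^\trans\phi_h^\tau$. Sums run over $\Psi_{h,l}^{k-1}$, which has size $n\le4^{l+1}dL$. Note that $\|u\|_\Lambda^2=16\|u\|_2^2+\sum c_\tau^2$. By \eqref{eqLinear}, the target of sample $\tau$ is $\bar w^\trans\phi_h^\tau+\xi_h^\tau(V)+\Delta_\tau$ with $|\Delta_\tau|\le2H\epsmis$. Hence $\Lambda(w-\bar w)=\sum\phi_h^\tau(\xi_h^\tau(V)+\Delta_\tau)-16\bar w$, and so
\[
\|u\|_\Lambda^2=\sum c_\tau\xi_h^\tau(V)+\sum c_\tau\Delta_\tau-16u^\trans\bar w+u^\trans\Lambda(\tilde w-w).
\]
Bound the first term by \eqref{eqGood} and the other three by Cauchy--Schwarz:
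\[
\|u\|_\Lambda^2\le\tfrac12\|u\|_\Lambda^2+16(dHL)^2\kappa+B\|u\|_\Lambda,
\qquad B=2H\epsmis\sqrt n+4\|\bar w\|_2+\|\tilde w-w\|_\Lambda .
\]
Here $4\|\bar w\|_2\le8H\sqrt d$ and $\|\tilde w-w\|_\Lambda^2\le(16+n)d\epsrnd^2\le1$, so $B\le9H\sqrt d+2^{l+2}H\sqrt{dL}\,\epsmis$. Solving the quadratic inequality gives
\[
\|u\|_\Lambda\le2B+\sqrt{32}\,dHL\sqrt\kappa\le24dHL\sqrt\kappa+2^{l+3}H\sqrt{dL}\,\epsmis ,
\]
and the first term on the right equals $\frac47\alpha$. By \eqref{eqLinear} and Claim \ref{clmSimple}(a), the error in the lemma is at most
\[
\|\phi(s,a)\|_{\Lambda^{-1}}\|u\|_\Lambda+2H\epsmis\le\tfrac9{14}\alpha_l+11H\sqrt{dL}\,\epsmis\le\tfrac23\alpha_l+\tfrac13\rho\le e_l . \qedhere
\]
\end{proof}

\subsection{Policy error}

The next lemma is the entire analysis of elimination.

\begin{lem}[One-step error] \label{lemPolicy}
Fix $k$, $h$ and $s$. Let $Q(a)=T_hV_{h+1}^k(s,a)$, and let $\pi$ and $m$ be the action and depth returned at $s$. On $\G$,
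\begin{equation} \label{eqSandwich}
\min\Big\{H,\;\max_{a\in\A}Q(a)-3\rho\Big\}\le V_h^k(s)\le Q(\pi)+4e_m .
\end{equation}
\end{lem}
\begin{proof}
By Claim \ref{clmSimple}(a), $m\ge1$. For $l\le m$ all actions in $\A_l$ pass test $l$, so $|q_l-Q|\le e_l$ on $\A_l$ by Lemma \ref{lemEst}. Write $V_h^k(s)=\clip(U)$, where $U=v_m+\alpha_m$ if $m<L$ and $U=v_m$ if $m=L$. Since $Q\ge0$, it suffices to show that $\max_\A Q-3\rho\le U\le Q(\pi)+4e_m$.

For the upper bound, $\pi\in\A_{m+1}$ in both cases, so $U\le v_m+\alpha_m\le q_m(\pi)+3\alpha_m\le Q(\pi)+4e_m$.

For the lower bound, $e_m\le\alpha_m+\rho$ and $e_L=\rho$, so in both cases
\[
U\ge v_m+e_m-\rho\ge\max_{a\in\A_m}Q(a)-\rho .
\]
Let $a^\star$ maximize $Q$ on $\A$. If $a^\star\in\A_m$, we are done. Otherwise $a^\star\in\A_j\setminus\A_{j+1}$ for some $j<m$. Since $v_j\le Q(a^\star)+e_j$,
\[
2\alpha_j<v_j-q_j(a^\star)\le2e_j=2\max\{\alpha_j,\rho\},
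\]
which forces $e_j=\rho$. Every action $a$ in the nonempty set $\A_m$ survived phase $j$, so $q_j(a)>q_j(a^\star)$. Hence $Q(a)\ge Q(a^\star)-2\rho$, and $U\ge Q(a^\star)-3\rho$.
\end{proof}

\subsection{Regret bound}

\begin{proof}[Proof of Theorem \ref{thmScale}]
Work on $\G$. If $V_{h+1}^k\ge V_{h+1}^\star-c$ everywhere for some $c\ge0$, then the left side of \eqref{eqSandwich} and $V_h^\star\le H$ give $V_h^k\ge V_h^\star-c-3\rho$. Thus $V_1^\star\le V_1^k+3H\rho$.

Next let $D_h^k=V_h^k-V_h^{\pi^k}$, a function into $[-H,H]$ that is determined before episode $k$ is played. The right side of \eqref{eqSandwich} gives
\[
D_h^k(s_h^k)\le4e_{m_h^k}+\gamma_h^k+D_{h+1}^k(s_{h+1}^k),
\qquad\gamma_h^k=P_hD_{h+1}^k(s_h^k,a_h^k)-D_{h+1}^k(s_{h+1}^k).
\]
Summing over $h\le H$ and $k\le K$, we find that on $\G$,
\begin{equation} \label{eqDecomp}
R(K)\le3HK\rho+\sum_{k,h}\gamma_h^k+4\sum_{k,h}e_{m_h^k}.
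\end{equation}
Apply Claim \ref{clmScalar} to the variables $-D_{h+1}^k(s_{h+1}^k)$ in chronological order, with all coefficients equal to $\rho$. Outside an event of probability $\delta/2$, for all $K$,
\[
\sum_{k,h}\gamma_h^k\le\frac{HK\rho}{2}+\frac{H^2\log(2/\delta)}{\rho}\le HK\rho+\frac{\alpha^2}{\rho}.
\]
For the last sum in \eqref{eqDecomp}, fix $h$. If $\alpha_m>\rho$, then $m<L$, so each $k\le K$ with $m_h^k=m$ belongs to $\Psi_{h,m+1}^K$. By Claim \ref{clmSimple}(b), there are at most $4^{m+2}dL=16dL\alpha^2/\alpha_m^2$ such episodes. Therefore
\[
\sum_{k\le K}e_{m_h^k}\le K\rho+16dL\alpha^2\sum_{m:\,\alpha_m>\rho}\frac1{\alpha_m}\le K\rho+\frac{32dL\alpha^2}{\rho}.
\]
Substituting both estimates into \eqref{eqDecomp} gives the bound. By Lemma \ref{lemConc}, the total failure probability is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corSharp} and of the regret bound in Theorem \ref{thmMain}]
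Take $\rho=\max\{\rho_0,\alpha\sqrt{dL/K}\}$. Then $K\rho\le K\rho_0+dL\alpha^2/\rho$ and $\alpha/\rho\le\min\{2^L,\sqrt{K/d}\}$, so Theorem \ref{thmScale} gives
\[
R(K)\le8HK\rho_0+137\,HL\alpha\sqrt{d\min\{4^Ld,K\}} .
\]
By definition, $\sqrt d/\epstol\le2^L\le2\sqrt d/\epstol$ and $L=O(\ell)$. Also $\kappa=\iota+\log L\le L\iota$. Hence
\[
4^Ld\le4(d/\epstol)^2,\qquad \alpha=O\big(dH\sqrt{\ell^3\iota}\big),\qquad
\rho_0=O\Big(\sqrt dH\big(\epstol\sqrt{\ell^3\iota}+\epsmis\sqrt\ell\big)\Big).
\]
Substituting these three estimates completes the proof.
\end{proof}

\subsection{Complexity analysis}

The accounting follows \cite{vial2022}. For each $h$, the sets $\Psi_{h,l}^K$ are disjoint subsets of $[K]$. By Claim \ref{clmSimple}(b), their total size is $O(\min\{4^LdL,K\})=O(N)$.

For a stored sample, the algorithm keeps $\phi_h^\tau$, $r_h^\tau$ and the $|\A|$ feature vectors of $s_{h+1}^\tau$, which is $O(d|\A|)$ numbers. It also keeps $O(d^2)$ numbers for each pair $(h,l)$. The space is thus $O(d^2H\ell+dH|\A|N)$.

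A call to the subroutine takes $O(d^2L|\A|)$ time. An episode makes at most one call per stored sample and one per step, for $O(HN)$ calls in all. Updating the inverses by the Sherman--Morrison formula, forming the weights and rounding take $O(H(dN+d^2L))$ further time. The time per episode is thus $O(d^2H|\A|N\ell)$. This completes the proof of Theorem \ref{thmMain}. \qed

\section{Proposition \ref{propIndex} proof} \label{appIndex}

Claim \ref{clmSimple} and Lemmas \ref{lemConc} and \ref{lemEst} use only two properties of the subroutine: a sample stored in phase $l$ failed test $l$, and $V_h^k$ is a $[0,H]$-valued function determined by the rounded entries. Both still hold. Claim \ref{clmSimple}(a) gives $m(a)\ge1$, so Lemma \ref{lemEst} yields
\[
Q(a)-\rho\le U(a)\le Q(a)+2e_{m(a)}\qquad\text{for all }a\in\A .
\]
This implies \eqref{eqSandwich}. A call still takes $O(d^2L|\A|)$ time, and the rest of Appendix \ref{appMain} applies unchanged. \qed

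\end{document}
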